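# A Short Proof of Cubic Convergence for a Regularized Newton Method with Correction under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized Newton method of Wang and Qin for nonconvex minimization solves two linear systems with the same matrix in each iteration. We give a short proof of their main theorem: if the iterates converge to a minimizer near which the Hessian is Lipschitz continuous and the gradient norm provides a local error bound, then the convergence is cubic. The Hessian may be singular and the minimizer need not be isolated. The proof applies one estimate to each of the two systems, and it needs no singular value decomposition, no matrix perturbation theory and no preliminary quadratic rate. We also reprove their global theorem: for a function that is bounded below and has Lipschitz continuous gradient and Hessian, the method stops or the gradients tend to zero along a subsequence.

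**Keywords:** regularized Newton method, correction step, nonconvex optimization, local error bound, cubic convergence

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable, with gradient $g$ and Hessian $H$. Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

whose set $X$ of minimizers is assumed to be nonempty. Norms are Euclidean for vectors and spectral for matrices, and we write $g_k=g(x_k)$ and $H_k=H(x_k)$.

When the Hessian is singular at a solution, the Newton step may fail to exist arbitrarily close to it. A standard remedy is to compute the step from

$$(H_k+\mu_kI)d=-g_k,\qquad \mu_k>0. \tag{2}$$

Yamashita and Fukushima (2001) showed, for the Levenberg–Marquardt method, that a local error bound can replace nonsingularity in the analysis of the convergence rate. Under such a bound, Li, Fukushima, Qi and Yamashita (2004) proved quadratic convergence of (2) for convex $f$. Ueda and Yamashita (2010) treated nonconvex $f$ by including the negative part of the least eigenvalue of $H_k$ in $\mu_k$.

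Solving again with the same matrix raises the order of convergence, as is classical in the nonsingular case (Shamanskii, 1967). Under a local error bound, cubic convergence of two-step schemes was proved by Fan (2012) for the Levenberg–Marquardt method, by Zhou and Chen (2013) for convex minimization, and by Wang and Qin (2015) for nonconvex minimization.

The difficulty is to show that the second step is of second order, although the inverse of the matrix may be as large as a multiple of $1/\|g_k\|$. These three papers overcome it with a singular value decomposition. Wang and Qin first prove quadratic convergence and deduce that $\|x_k-x^*\|$ is comparable to $\operatorname{dist}(x_k,X)$, where $x^*$ is the limit of the iterates. They then split $H_k$ into two blocks by matrix perturbation theory and estimate the components of the intermediate gradient separately.

We show that all of these stages can be omitted. The usual way to bound the first step is to compare $x_k$ with its nearest solution. This appears in inequality (42) of Wang and Qin (2015), and in a general one-step setting in Lemmas 2.1 and 2.2 of Lee and Wright (2026). Our observation is that the same comparison works at every point within $O(\|g_k\|)$ of $x_k$, with the matrix left unchanged, and that the step leads to another such point. One lemma, used twice, therefore gives the cubic estimate. We have not found this argument for the correction step in earlier work.

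The algorithm and the two convergence theorems are due to Wang and Qin. Our bound on the negative curvature follows Ueda and Yamashita (2010), and our control of the regularization parameter is the usual trust region argument. Everything we use is proved below.

Section 2 states the algorithm and proves global convergence. Section 3 proves the cubic rate, and Section 4 contains closing remarks.

## 2. The Algorithm and Its Global Convergence

Given an iterate $x_k$ with $g_k\ne0$ and a parameter $\lambda_k>0$, put

$$\Lambda_k=\max\{0,-\lambda_{\min}(H_k)\},\quad \nu_k=\lambda_k\|g_k\|,\quad \mu_k=\alpha_1\Lambda_k+\nu_k,\quad A_k=H_k+\mu_kI, \tag{3}$$

where $\alpha_1\ge1$ is fixed. The Newton step, the intermediate point, the correction and the trial step are

$$d_k=-A_k^{-1}g_k,\quad y_k=x_k+d_k,\quad \tilde d_k=-A_k^{-1}g(y_k),\quad s_k=d_k+\tilde d_k. \tag{4}$$

The trial step is judged by the ratio $r_k=\mathrm{Ared}_k/\mathrm{Pred}_k$, where

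$$\begin{aligned}
\mathrm{Ared}_k&=f(x_k)-f(x_k+s_k),\\
\mathrm{Pred}_k&=-g_k^Td_k-\tfrac12d_k^TH_kd_k-g(y_k)^T\tilde d_k-\tfrac12\tilde d_k^TH_k\tilde d_k .
\end{aligned} \tag{5}$$

**Algorithm 2.1** (Wang & Qin, 2015)

*Step 1.* Choose $x_0\in\mathbb R^n$, $\varepsilon\ge0$, $\lambda_0>m>0$, $0<c_0\le c_1\le c_2<1$, $0<p_1<1<p_2$ and $\alpha_1\ge1$. Let $k=0$.

*Step 2.* Stop if $\|g_k\|\le\varepsilon$.

*Step 3.* Compute $s_k$ from (3) and (4).

*Step 4.* If $r_k\ge c_0$, accept the step and let $x_{k+1}=x_k+s_k$. Otherwise let $x_{k+1}=x_k$.

*Step 5.* Let

$$\lambda_{k+1}=\begin{cases}p_2\lambda_k,& r_k<c_1,\\ \lambda_k,& c_1\le r_k\le c_2,\\ \max\{p_1\lambda_k,m\},& r_k>c_2,\end{cases} \tag{6}$$

increase $k$ by one, and return to Step 2.

Throughout, an $O(\cdot)$ estimate holds for all large $k$, with a constant independent of $k$. For vectors it refers to the norm.

Since $\alpha_1\ge1$ and $\lambda_k\ge m$, we have

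$$A_k\succeq\nu_kI,\qquad \|A_k^{-1}\|\le\nu_k^{-1},\qquad \mu_k\ge\nu_k\ge m\|g_k\|>0. \tag{7}$$

Let $t_k=\max\{\|d_k\|,\|\tilde d_k\|\}>0$. Substituting $g_k=-A_kd_k$ and $g(y_k)=-A_k\tilde d_k$ in (5) gives

$$2\,\mathrm{Pred}_k=d_k^T(A_k+\mu_kI)d_k+\tilde d_k^T(A_k+\mu_kI)\tilde d_k .$$

By (7) and the identity $d_k^TA_kd_k=g_k^TA_k^{-1}g_k$, it follows that

$$\mathrm{Pred}_k\ge\nu_kt_k^2\qquad\text{and}\qquad \mathrm{Pred}_k\ge\frac{\|g_k\|^2}{2\|A_k\|}. \tag{8}$$

In particular, the algorithm is well defined and $f(x_k)$ is nonincreasing. The next lemma serves both convergence theorems.

**Lemma 2.1** *Suppose that Algorithm 2.1 does not stop, that $t_k=O(\|g_k\|)$, and that $H$ is Lipschitz continuous on a convex set containing $x_k$, $y_k$ and $x_k+s_k$ for all large $k$. Then*

$$|\mathrm{Ared}_k-\mathrm{Pred}_k|=O(t_k^3), \tag{9}$$

*and $\{\lambda_k\}$ is bounded.*

*Proof.* By Taylor's formula, there are points $\xi_k\in[x_k,y_k]$ and $\eta_k\in[y_k,x_k+s_k]$ with

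$$\mathrm{Ared}_k-\mathrm{Pred}_k=\tfrac12d_k^T\big(H_k-H(\xi_k)\big)d_k+\tfrac12\tilde d_k^T\big(H_k-H(\eta_k)\big)\tilde d_k .$$

Both points are within $2t_k$ of $x_k$, which proves (9).

Dividing by the first bound in (8), we get $|r_k-1|=O(t_k/\nu_k)=O(1/\lambda_k)$. So there are $k_0$ and $K$ such that, for $k\ge k_0$, the inequality $\lambda_k>K$ implies $r_k>c_2$ and hence $\lambda_{k+1}\le\lambda_k$. Since always $\lambda_{k+1}\le p_2\lambda_k$, induction gives $\lambda_k\le\max\{\lambda_{k_0},p_2K\}$ for $k\ge k_0$. □

**Assumption 2.1** The maps $g$ and $H$ are Lipschitz continuous on $\mathbb R^n$.

**Theorem 2.1** *If Assumption 2.1 holds and $f$ is bounded below, then Algorithm 2.1 stops after finitely many iterations or $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Otherwise there is $\tau>0$ with $\|g_k\|\ge\tau$ for all $k$, and (7) gives $\|A_k^{-1}\|\le1/(m\tau)$. Let $L_1$ be a Lipschitz constant of $g$. Then $d_k=O(\|g_k\|)$ and $\|g(y_k)\|\le\|g_k\|+L_1\|d_k\|$, so $\tilde d_k=O(\|g_k\|)$ as well. By Lemma 2.1, $\{\lambda_k\}$ is bounded. Each rejection multiplies $\lambda_k$ by $p_2>1$, so infinitely many steps are accepted.

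Since $\Lambda_k\le\|H_k\|\le L_1$ and $\|g_k\|\ge\tau$, there is a constant $C$ with

$$\|A_k\|\le(1+\alpha_1)L_1+\lambda_k\|g_k\|\le C\|g_k\|.$$

By (8), every accepted step lowers $f$ by at least $c_0\tau/(2C)$. This is impossible for a function that is bounded below. □

## 3. Local Convergence of the Algorithm

We use the hypotheses of Wang and Qin (2015). Assumption 2.1 is not needed in this section.

**Assumption 3.1**

(a) Algorithm 2.1 generates an infinite sequence $\{x_k\}$ converging to a point $x^*\in X$.

(b) There are $\beta>0$ and a closed ball $N$ of positive radius centred at $x^*$ such that

$$\|g(x)\|\ge\beta\operatorname{dist}(x,X)\qquad\text{for all }x\in N. \tag{10}$$

(c) $H$ is Lipschitz continuous on $N$, with constant $L$.

For $z\in\mathbb R^n$, let $\bar z$ be a point of the closed set $X$ nearest to $z$. As $\bar z$ is a minimizer, $g(\bar z)=0$ and $H(\bar z)\succeq0$.

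Call a sequence $\{z_k\}$ *close* if $z_k-x_k=O(\|g_k\|)$. Since $g_k\to g(x^*)=0$, a close sequence lies in $N$ for all large $k$. By (10), $\{\bar x_k\}$ is close. Hence

$$H_k\succeq H(\bar x_k)-L\|x_k-\bar x_k\|I\succeq-(L/\beta)\|g_k\|I$$

for large $k$. Thus $\Lambda_k=O(\|g_k\|)$, and (7) gives

$$\mu_k=O(\nu_k). \tag{11}$$

The following lemma describes the effect of one linear solve. It requires no upper bound on $\lambda_k$.

**Lemma 3.1** *Let Assumption 3.1 hold, let $\{z_k\}$ be close, and put $z_k^+=z_k-A_k^{-1}g(z_k)$. Then $\{z_k^+\}$ is close and*

$$\|g(z_k^+)\|=O\big(\nu_k\|g(z_k)\|\big).$$

*Proof.* Let $\{u_k\}$ and $\{v_k\}$ be close. On the segment $[u_k,v_k]$ we have $\|H(\cdot)-A_k\|\le O(\|g_k\|)+\mu_k=O(\nu_k)$, by (c), (7) and (11). Integration along the segment gives

$$g(u_k)-g(v_k)=A_k(u_k-v_k)+O(\nu_k\|u_k-v_k\|). \tag{12}$$

Put $e_k=z_k-\bar z_k$. Then $\|e_k\|\le\|z_k-\bar x_k\|=O(\|g_k\|)$, so $\{\bar z_k\}$ is close. For the pair $(z_k,\bar z_k)$, formula (12) reads $g(z_k)=A_ke_k+O(\nu_k\|e_k\|)$. Multiplying by $A_k^{-1}$, whose norm is at most $\nu_k^{-1}$, we obtain

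$$\|z_k^+-z_k\|=O(\|e_k\|). \tag{13}$$

In particular, $\{z_k^+\}$ is close.

Now apply (12) to the pair $(z_k^+,z_k)$. Since $A_k(z_k^+-z_k)=-g(z_k)$, it gives

$$g(z_k^+)=O(\nu_k\|z_k^+-z_k\|)=O(\nu_k\|e_k\|).$$

Finally, $\|e_k\|\le\|g(z_k)\|/\beta$ by (10). □

Apply the lemma with $z_k=x_k$, for which $z_k^+=y_k$, and then with $z_k=y_k$, for which $z_k^+=x_k+s_k$. The sequences $\{y_k\}$ and $\{x_k+s_k\}$ are therefore close, and

$$t_k=O(\|g_k\|),\qquad \|g(x_k+s_k)\|=O(\nu_k^2\|g_k\|)=O(\lambda_k^2\|g_k\|^3). \tag{14}$$

### 3.1 Boundedness of $\lambda_k$ and Acceptance of the Steps

**Lemma 3.2** *Under Assumption 3.1, $\{\lambda_k\}$ is bounded and $x_{k+1}=x_k+s_k$ for all large $k$.*

*Proof.* By (14), Lemma 2.1 applies with the convex set $N$, so $\{\lambda_k\}$ is bounded. Then $\mu_k\to0$ by (11), and $\|A_k\|=O(1)$. From (9), (14) and the second bound in (8),

$$|r_k-1|=O\big(t_k^3/\|g_k\|^2\big)=O(\|g_k\|)\to0 .$$

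Hence $r_k\ge c_0$ for all large $k$. □

### 3.2 The Cubic Rate

**Theorem 3.1** *Under Assumption 3.1, the iterates of Algorithm 2.1 converge cubically:*

$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^3).$$

*Moreover, $\|g_{k+1}\|=O(\|g_k\|^3)$ and $\|s_{k+1}\|=O(\|s_k\|^3)$.*

*Proof.* Lemma 3.2 and (14) give $\|g_{k+1}\|=O(\|g_k\|^3)$ and $\|x_{k+1}-x_k\|=\|s_k\|=O(\|g_k\|)$. In particular, $\|g_{k+1}\|\le\frac12\|g_k\|$ for large $k$. Summing a geometric series, we find

$$\|x_{k+1}-x^*\|\le\sum_{j>k}\|s_j\|=O\Big(\sum_{j>k}\|g_j\|\Big)=O(\|g_{k+1}\|)=O(\|g_k\|^3).$$

Since $H$ is bounded on $N$, the gradient is Lipschitz continuous there. Thus $\|g_k\|=\|g_k-g(x^*)\|=O(\|x_k-x^*\|)$, which proves the first assertion. Likewise $\|g_k\|\le2\|g_k-g_{k+1}\|=O(\|s_k\|)$, so $\|s_{k+1}\|=O(\|g_{k+1}\|)=O(\|s_k\|^3)$. □

## 4. Concluding Remarks

We have proved the global and the cubic convergence theorems of Wang and Qin (2015) for the same algorithm, under the same hypotheses, and for every $\alpha_1\ge1$.

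The spectral analysis is replaced by (13). At $z_k=y_k$, that estimate says $\|\tilde d_k\|=O(\operatorname{dist}(y_k,X))$. By (10) and Lemmas 3.1 and 3.2, this distance is $O(\|g_k\|^2)$. So the second-order bound on the correction, which is Lemma 3.7 of Wang and Qin, comes from the same calculation as the bound on the Newton step.

Our argument also avoids the inequality $\|A_k^{-1}H_k\|\le1$, which is implicit in their estimates (26), (42) and (43). That inequality fails when $(2-\alpha_1)\Lambda_k>\nu_k$, because $A_k^{-1}H_k$ then has the eigenvalue $-\Lambda_k/((\alpha_1-1)\Lambda_k+\nu_k)<-1$.
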